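# SYMMETRIC CAPACITIES THAT ARE EXTREME AMONG ALL COHERENT CAPACITIES

Claude

*Autonomous unpublished manuscript*

Kadane and Wasserman found the extreme points of the set of symmetric, coherent capacities on $[0,1]$. We determine which of them are extreme in the set of *all* coherent capacities. Apart from Lebesgue measure, an extreme symmetric capacity has a nontrivial asymmetric decomposition if and only if, on some interval, its distribution function separates at least quadratically from the broken lines that support it. Both cases occur, and we identify the events at which a decomposition can differ from the capacity. We also give the corresponding criterion for symmetry within the cells of a finite partition. The case of one cell is the theorem of Kadane and Wasserman.

*AMS subject classification.* Primary 60A05; secondary 28A12, 52A07.

*Key words and phrases.* Choquet capacities, distorted probabilities, exact games, extreme points, symmetry breaking, upper probabilities.

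## 1. Introduction.

Let $\mu$ be Lebesgue measure on the Borel sets $\mathcal B$ of $\Omega=[0,1]$. A *coherent capacity* is a set function of the form $C(A)=\sup_{P\in M}P(A)$, where $M$ is a nonempty set of probability measures. The coherent capacities form a convex set $\mathcal C$. We call $C$ *symmetric* if $C(A)=F(\mu(A))$ for all nonempty $A$, and we call $F$ its *distribution function*.

For a symmetric, coherent $C\ne\mu$, Kadane and Wasserman (1996) write

$$
F'(t)=\alpha(t)\frac{F(t)}t+(1-\alpha(t))\frac{1-F(t)}{1-t}\quad\text{a.e.},\qquad 0\le\alpha\le1. \tag{1}
$$

Their main theorem (Theorem 3.2 of that paper, where $F$ is continuous) amounts to this: $C$ is extreme among the symmetric, coherent capacities if and only if $\alpha\in\{0,1\}$ almost everywhere and $F'(1-)=0$.

That theorem rules out only decompositions into symmetric parts. But a class of priors may be written as $pM_1+(1-p)M_2$, so that its upper probability is a mixture, without $M_1$ or $M_2$ having any symmetry. Lebesgue measure is an example: it is extreme among symmetric capacities, yet it is a mixture of other probabilities. We therefore ask when a symmetric capacity is an extreme point of $\mathcal C$ itself.

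The answer involves a second-order condition that has no counterpart in the symmetric problem. A symmetric, coherent $C\neq\mu$ with continuous $F$ is extreme in $\mathcal C$ if and only if it satisfies the two conditions above and, for every open interval $J\subset(0,1)$,

$$
\inf_{I\subset J}\ \frac{\min\{\int_I\alpha\,d\mu,\ \int_I(1-\alpha)\,d\mu\}}{\mu(I)^2}=0, \tag{2}
$$

where $I$ ranges over nondegenerate intervals. When the first two conditions hold, (2) is automatic for piecewise linear $F$, but it can fail in general.

Coherent capacities are conjugate to the exact games of Schmeidler (1972), and exactness of distorted probabilities was also studied by Aouani and Chateauneuf (2008). On finite spaces, Quaeghebeur and de Cooman (2008) compute extreme lower probabilities, and Studený and Kratochvíl (2017, 2018) give linear criteria for extremality. Rosenmüller and Weidner (1973) treat extreme convex games, again with finite carrier, and De Bock and de Cooman (2015) relate extreme lower previsions to Minkowski indecomposability. We know of no earlier answer to the nonatomic question considered here.

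The paper is arranged as follows. Section 2 recalls what we need about distribution functions and defines the set of levels near which (2) fails. Section 3 contains the main results. For an extreme symmetric capacity other than $\mu$, we find the events at which it can be split (Theorem 3.1). This gives the criterion above, with a jump of $F$ at $0$ also allowed (Theorem 3.2). We then treat partial symmetry and recover the theorem of Kadane and Wasserman as a special case (Theorem 3.3). Section 4 gives examples on both sides of the exponent 2, and Section 5 concludes.

## 2. Distribution functions and supporting measures.

A function $F:[0,1]\to[0,1]$ is the distribution function of a symmetric, coherent capacity if and only if it is *doubly star-shaped* [Kadane and Wasserman (1996), Theorem 3.1]. This means that $F(1)=1$, that $F(t)/t$ is nonincreasing on $(0,1]$, and that $(1-F(t))/(1-t)$ is nonincreasing on $[0,1)$. Such an $F$ is nondecreasing and satisfies $F(t)-F(s)\le(t-s)/s$ for $0<s<t$. It may jump at $0$.

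Put $g(t)=F(t)-t\ge0$. Then $g(t)/t$ is nonincreasing and $g(t)/(1-t)$ is nondecreasing, so

$$
g(t)\ge 2g(1/2)\min\{t,1-t\}, \tag{3}
$$

and $g(1/2)=0$ only if $C=\mu$. From now on, unless stated otherwise, $C$ is symmetric and coherent and $C\ne\mu$. On $(0,1)$ define

$$
u(t)=\frac t{g(t)},\qquad v(t)=\frac{1-t}{g(t)}.
$$

These functions are locally Lipschitz, with $v\ge1$ and $u(t)\ge t/(1-t)$. Equation (1) is equivalent to either of

$$
\frac{u'(t)}{u(t)}=\frac{1-\alpha(t)}{t(1-t)},\qquad \frac{v'(t)}{v(t)}=-\frac{\alpha(t)}{t(1-t)}. \tag{4}
$$

For $s,t\in(0,1)$, let $\rho(s,t)=u(s)/u(t)$ if $s\le t$, and $\rho(s,t)=v(s)/v(t)$ if $s\ge t$. Then $0<\rho\le1$. If $\xi^t$ is the broken line through $(0,0)$, $(t,F(t))$ and $(1,1)$, then

$$
F(s)-\xi^t(s)=g(s)(1-\rho(s,t)).
$$

**DEFINITION 2.1.** Let $U$ be the set of $t_0\in(0,1)$ for which there are a neighborhood $J\subset(0,1)$ and a constant $\kappa>0$ such that

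$$
1-\rho(s,t)\ge\kappa(s-t)^2\qquad\text{for all }s,t\in J. \tag{5}
$$

Thus $U$ is the open set near whose points $F$ separates at least quadratically from the broken lines $\xi^t$. By (4), on a compact subinterval of $(0,1)$, the quantity $1-\rho(s,t)$ is within constant factors of $\int_s^t(1-\alpha)$ when $s<t$, and of $\int_t^s\alpha$ when $s>t$. Hence $U=\emptyset$ if and only if (2) holds for every $J$.

We shall refer to three conditions:

- **(E1)** $\alpha\in\{0,1\}$ almost everywhere;
- **(E2)** $F'(1-)=0$, or equivalently $v(1-)=1$;
- **(E3)** $F(0)=0$ or $F(0)=F(0+)$.

In the notation of Kadane and Wasserman, (E2) is the condition $c=c_\alpha$. Condition (E3) is automatic for continuous $F$.

We also use their supporting measures. If $\mu(A)=t\in(0,1)$, let $P_A$ have density $F(t)/t$ on $A$ and $(1-F(t))/(1-t)$ on $A^c$. If $\mu(A)=1$, let $P_A=\mu$. If $A$ is nonempty and null, let $P_A=F(0)\delta_a+(1-F(0))\mu$ for some $a\in A$.

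**LEMMA 2.1.** *For every nonempty $A$, $P_A\le C$ and $P_A(A)=C(A)$. If $t=\mu(A)$ and $s=\mu(B)$ lie in $(0,1)$, then*

$$
C(B)-P_A(B)=g(s)(1-\rho(s,t))+\frac{g(t)}{t(1-t)}\min\{\mu(A\setminus B),\mu(B\setminus A)\}. \tag{6}
$$

**PROOF.** We have

$$
P_A(B)-s=g(t)\left(\frac st-\frac{\mu(B\setminus A)}{t(1-t)}\right)=g(t)\left(\frac{1-s}{1-t}-\frac{\mu(A\setminus B)}{t(1-t)}\right).
$$

The first form gives (6) for $s\le t$, and the second gives it for $s\ge t$. The cases involving sets of measure $0$ or $1$ follow from $F(s)\ge F(0)+(1-F(0))s\geq s$. □

The next lemma is the necessity half of the theorem of Kadane and Wasserman. We include a proof because the set where $0<\alpha<1$ need not contain an interval, and because we allow a jump at $0$.

**LEMMA 2.2.** *If one of* (E1)–(E3) *fails, then $C$ is the midpoint of two distinct symmetric, coherent capacities.*

**PROOF.** Let $\varepsilon>0$ be small. If (E3) fails, replace $F(0)$ by $F(0)\pm\varepsilon$. If (E2) fails, then $\inf v>1$, and we replace $g$ by $(1\pm\varepsilon)g$. In both cases the new functions are doubly star-shaped.

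If (E1) fails, there are $\delta>0$ and a set $G\subset[\delta,1-\delta]$ of positive measure on which $\delta\le\alpha\le1-\delta$. Take a bounded function $h$, vanishing off $G$ and not almost everywhere zero, with $\int h=0$. Put $f(t)=\int_0^th$ and replace $g$ by $(1\pm\varepsilon f)g$. This subtracts $\pm\varepsilon h/(1\pm\varepsilon f)$ from both logarithmic derivatives in (4). For small $\varepsilon$, the new $u$ is still nondecreasing and the new $v$ is still nonincreasing. Nothing changes near $0$ or $1$, so the new $v$ is at least $1$, and both new distribution functions are doubly star-shaped. □

## 3. Decompositions without symmetry.

Call a set function $D$ *admissible* if $C+D$ and $C-D$ are both coherent. Thus $C$ is extreme in $\mathcal C$ exactly when $0$ is the only admissible function. Since $C\pm D$ are monotone and take values in $[0,1]$, an admissible $D$ satisfies

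$$
|D(A)|\le\min\{C(A),1-C(A)\},\qquad |D(A)-D(B)|\le C(A)-C(B)\quad(B\subset A). \tag{7}
$$

Let $\Pi=\{\Omega_1,\dots,\Omega_k\}$ be a Borel partition of $\Omega$ with $p_j=\mu(\Omega_j)>0$. For $x\in\mathbb R^k$ write $\bar x=\sum p_jx_j$, and for $A\in\mathcal B$ write $x_A=(\mu(A\cap\Omega_j)/p_j)_{j\le k}$. A set function is *$\Pi$-symmetric* if its value at a nonempty $A$ depends only on $x_A$. Let $\mathcal C_\Pi$ be the convex set of $\Pi$-symmetric, coherent capacities. We write $\mathbf 0$ and $\mathbf 1$ for the constant vectors.

The first lemma reduces an arbitrary decomposition to finitely many dimensions. The averaging is in the spirit of the ideal sets of Aumann and Shapley (1974), and (8) is an inequality of the balancedness type used by Schmeidler (1972).

**LEMMA 3.1.** *Given $\Pi$ and an admissible $D$, there is a locally Lipschitz function $d$ on $[0,1]^k\setminus\{\mathbf 0\}$ with the following properties.*

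(a) *$d(x_A)=D(A)$ if $A$ is a nonempty union of cells. If $D$ is $\Pi$-symmetric, this holds whenever $\mu(A)>0$.*

(b) *$|d(x)|\le1-F(\bar x)$, and $|d(x)-D(N)|\le F(\bar x)-F(0)$ for every nonempty null set $N$.*

(c) *Let $e\in\{\mathbf 0,\mathbf 1\}$ and $x\in(0,1)^k$. Suppose that each coordinate of $y$ and of $y'$ lies strictly between the corresponding coordinates of $e$ and $x$, and that $(y+y')/2=\lambda x+(1-\lambda)e$. Then*

$$
|d(y)+d(y')-2\lambda d(x)|\le g(\bar y)+g(\bar y')-2\lambda g(\bar x). \tag{8}
$$

**PROOF.** For $n$ a power of 2, cut each cell into $n$ pieces of equal measure. For $x\in\{0,1/n,\dots,1\}^k\setminus\{\mathbf 0\}$, let $\mathbf A_x$ be the union of $nx_j$ pieces of $\Omega_j$, $j=1,\dots,k$, chosen uniformly at random. Put $d_n(x)=\mathrm E\,D(\mathbf A_x)$. Along a subsequence, $d_n$ converges at every nonzero dyadic point to a limit $d$.

If $y\le x$, we can arrange that $\mathbf A_y\subset\mathbf A_x$. By (7), $|d(x)-d(y)|\le F(\bar x)-F(\bar y)$. For general dyadic $x$ and $y$, comparing each with their coordinatewise maximum gives

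$$
|d(x)-d(y)|\le 2\|x-y\|_\infty/\min\{\bar x,\bar y\}.
$$

So $d$ has a locally Lipschitz extension.

The first claim in (a) is immediate. The second is immediate for dyadic $x_A$, and follows in general by slightly enlarging $A$ and using (7). By (7), $D$ takes the same value on any two nonempty null sets, as is seen by comparing each with their union. Comparing a nonempty $A$ with one of its points then gives $|D(A)-D(N)|\le F(\mu(A))-F(0)$. Averaging this inequality and the first inequality in (7) proves (b).

By continuity, it suffices to prove (c) for dyadic $x$, $y$ and $\lambda$, in which case $y'$ is also dyadic. Take $n$ large and condition on $\mathbf A_x$. If $e=\mathbf 0$, form $\mathbf A_y$ and $\mathbf A_{y'}$ by sampling pieces of $\mathbf A_x$. A given piece in $\Omega_j$ is retained with probabilities $y_j/x_j$ and $y'_j/x_j$, whose sum is $2\lambda$. If $e=\mathbf 1$, form their complements in the same way from the pieces of $\mathbf A_x^c$. In both cases, for every probability $P$,

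$$
\mathrm E[P(\mathbf A_y)+P(\mathbf A_{y'})\mid\mathbf A_x]=2\lambda P(\mathbf A_x)+2(1-\lambda)\bar e .
$$

For a coherent $C'$, take the supremum over the probabilities that generate it, and then average over $\mathbf A_x$. This yields

$$
\mathrm E\,C'(\mathbf A_y)+\mathrm E\,C'(\mathbf A_{y'})\ge2\lambda\,\mathrm E\,C'(\mathbf A_x)+2(1-\lambda)\bar e .
$$

Apply this to $C'=C\pm D$, subtract the identity $\bar y+\bar y'=2\lambda\bar x+2(1-\lambda)\bar e$, and pass to the limit. □

We now change coordinates. Let $H=\{z\in\mathbb R^k:\bar z=0\}$, and for $0<t<1$ let

$$
K_t=\{z\in H:-u(t)\le z_j\le v(t)\text{ for all }j\}.
$$

The points of $[0,1]^k$ with $\bar x=t$ are exactly the points $t\mathbf 1+g(t)z$ with $z\in K_t$. Because $u$ and $v$ are monotone and continuous, the set $T(z)=\{t:z\in K_t\}$ is an interval, possibly empty or degenerate, that is closed in $(0,1)$.

**LEMMA 3.2.** *Assume* (E1) *and* (E2), *and let $d$ be as in Lemma 3.1. There is a function $\Psi$ on $\bigcup_tK_t$ such that*

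$$
d(t\mathbf 1+g(t)z)=g(t)\Psi(z)\qquad(0<t<1,\ z\in K_t). \tag{9}
$$

*Moreover, $\Psi(z)=0$ if $z\in H$ and $\max_jz_j\le1$.*

**PROOF.** Put $\psi(t,z)=d(t\mathbf 1+g(t)z)/g(t)$ for $z\in K_t$. This function is bounded and Lipschitz when $t$ is confined to a compact subinterval of $(0,1)$. For $s\ne t$, set

$$
(e,\lambda)=\begin{cases}(\mathbf 0,\ s/t),&s<t,\\ (\mathbf 1,\ (1-s)/(1-t)),&s>t.\end{cases} \tag{10}
$$

In both cases $\lambda g(t)=\rho g(s)$, where $\rho=\rho(s,t)$. So if $x=t\mathbf 1+g(t)z$, then $\lambda x+(1-\lambda)e=s\mathbf 1+g(s)\rho z$. Inequality (8) with $y=y'$, which extends by continuity to $x$ on the boundary of the cube, becomes

$$
|\psi(s,\rho z)-\rho\psi(t,z)|\le1-\rho .
$$

Hence, for $s$ and $t$ in a compact subinterval of $T(z)$, there is a constant $L$ with

$$
|\psi(s,z)-\psi(t,z)|\le L(1-\rho(s,t)).
$$

By (E1) and (4), for almost every $t$ either $u'(t)=0$ or $v'(t)=0$. At such a point, $1-\rho(s,t)=o(|s-t|)$ as $s\to t$ from one side. The locally Lipschitz function $\psi(\cdot,z)$ therefore has derivative $0$ almost everywhere on $T(z)$. It is constant there, which proves (9).

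If $\max_jz_j\le1$, then $z\in K_t$ for all $t$ near $1$, since $v\ge1$ and $u(t)\to\infty$. By Lemma 3.1(b) and (E2),

$$
|\Psi(z)|\le\frac{1-F(t)}{g(t)}=v(t)-1\longrightarrow0\qquad(t\to1).\qquad\square
$$

**LEMMA 3.3.** *In the setting of Lemma 3.2, if $t_0\in(0,1)\setminus U$, then $\Psi=0$ on $K_{t_0}$.*

**PROOF.** If $k=1$, then $H=\{0\}$ and Lemma 3.2 applies, so let $k\ge2$. Since $t_0\notin U$, there are $s_n,t_n\to t_0$ with $\varepsilon_n=|s_n-t_n|>0$ and $1-\rho(s_n,t_n)=o(\varepsilon_n^2)$.

Let $Z$ be a compact subset of the interior of $K_{t_0}$ in $H$. There is $\delta>0$ such that, for all large $n$ and all $z\in Z$, the point $m=s_n\mathbf 1+g(s_n)z$ lies in $[\delta,1-\delta]^k$. Take $(e,\lambda)$ from (10) with $s=s_n$ and $t=t_n$, and define $x$ by $m=\lambda x+(1-\lambda)e$. Then $\bar x=t_n$ and

$$
x-m=(\lambda^{-1}-1)(m-e),\qquad \varepsilon_n\le\lambda^{-1}-1\to0 .
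$$

So, for large $n$, $x\in(0,1)^k$, and each coordinate of $x$ lies at least $\delta\varepsilon_n$ beyond that of $m$, on the side away from $e$.

Fix $w\in H$ with $\|w\|_\infty<\delta$. Lemma 3.1(c) applies both to the pair $m\pm g(s_n)\varepsilon_nw$ and to the pair $m,m$. In each case the right side of (8) is $2g(s_n)(1-\rho(s_n,t_n))$. Eliminating $d(x)$ and using (9), we obtain

$$
|\Psi(z+\varepsilon_nw)+\Psi(z-\varepsilon_nw)-2\Psi(z)|\le4(1-\rho(s_n,t_n))=o(\varepsilon_n^2),
$$

uniformly for $z\in Z$.

By (9), $\Psi$ is continuous on $K_{t_0}$. For a smooth $\varphi$ supported in $Z$, it follows that

$$
\int_H\Psi\,\partial_w^2\varphi=\lim_n\varepsilon_n^{-2}\int_Z\varphi(z)\,[\Psi(z+\varepsilon_nw)+\Psi(z-\varepsilon_nw)-2\Psi(z)]\,dz=0 .
$$

By scaling, this holds for every $w\in H$. Since $Z$ was arbitrary, the distributional Hessian of $\Psi$ vanishes on the interior of $K_{t_0}$, and $\Psi$ is affine on $K_{t_0}$. It vanishes near the interior point $0$ by Lemma 3.2, so it vanishes on all of $K_{t_0}$. □

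We turn to the construction of decompositions. It rests on a principle familiar from convex bodies: positive curvature can absorb a small smooth perturbation [compare Schneider (2014), Section 3.2]. Here $F$ is not smooth, so the perturbation must be given the special form (9).

**LEMMA 3.4.** *Let $t_0\in U$, and let $x^0\in[0,1]^k$ satisfy $\bar x^0=t_0$, $x^0_i=1$ and $x^0_j=0$ for some $i$ and $j$. Then there is an admissible, $\Pi$-symmetric $D$ such that $D(A)\ne0$ whenever $x_A=x^0$. Moreover, the admissible, $\Pi$-symmetric functions span a space of infinite dimension.*

**PROOF.** Choose $\eta>0$ so that (5) holds on $J_2=[t_0-2\eta,t_0+2\eta]\subset(0,1)$, and let $J_1=[t_0-\eta,t_0+\eta]$. On $J_2$, $u$ is strictly increasing and $v$ is strictly decreasing. Let $z^0=(x^0-t_0\mathbf 1)/g(t_0)$, so that $z^0_i=v(t_0)$ and $z^0_j=-u(t_0)$. The set

$$
O=\{z\in H:z_i>v(t_0+\eta),\ z_j<-u(t_0-\eta)\}
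$$

is an open neighborhood of $z^0$ in $H$, and it meets $K_t$ only if $t\in J_1$.

Let $\Phi$ be a smooth function on $H$ with compact support in $O$. When $t=\mu(A)\in(0,1)$, put

$$
z_A=(x_A-t\mathbf 1)/g(t),\qquad D(A)=g(t)\Phi(z_A).
$$

Otherwise put $D(A)=0$. Then $D$ is $\Pi$-symmetric and vanishes unless $\mu(A)\in J_1$. We shall show that $\varepsilon D$ is admissible for small $\varepsilon>0$. Below, $L$ denotes finite constants that do not depend on $A$ or $B$.

*Step 1: a quadratic bound.* For $t=\mu(A)$ and $s=\mu(B)$ in $(0,1)$, let $\sigma=(C(B)-P_A(B))/g(s)$. We claim that if at least one of $s,t$ lies in $J_1$, then

$$
\|z_A-z_B\|^2\le L\sigma. \tag{11}
$$

Suppose first that $s,t\in J_2$. Write $b=\min\{\mu(A\setminus B),\mu(B\setminus A)\}$, so that $\mu(A\triangle B)=|s-t|+2b$. By (5) and (6),

$$
\mu(A\triangle B)^2\le2(s-t)^2+8b\le L\sigma .
$$

Also $\|z_A-z_B\|\le L\mu(A\triangle B)$, because $g$ is Lipschitz and bounded below on $J_2$. This gives (11).

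Otherwise, the interval between $s$ and $t$ contains a subinterval of $J_2$ of length $\eta$. By (5), (6) and the monotonicity of $u$ and $v$, we have $\sigma\ge1-\rho(s,t)\ge\kappa\eta^2$. The $l$th coordinate of $x_A-t\mathbf 1$ is at most $\min\{t,1-t\}/p_l$ in absolute value. By (3), the vectors $z_A$ are therefore bounded uniformly in $A$, and (11) again follows.

*Step 2: perturbing the supporting measures.* For $0<\mu(A)<1$, let $\Phi'(z_A)$ be the differential of $\Phi$ at $z_A$, and put $\gamma_A=\Phi(z_A)-\Phi'(z_A)z_A$. Define a signed measure by

$$
Q_A(B)=\gamma_A\,(P_A(B)-\mu(B))+\Phi'(z_A)(x_B-\mu(B)\mathbf 1).
$$

For the other nonempty $A$, put $Q_A=0$. Each $Q_A$ has total mass $0$ and vanishes unless $\mu(A)\in J_1$. If $\mu(A)\in J_1$, the density of $Q_A$ is bounded by $L$, while the density of $P_A$ is at least $1-1/v(t_0+\eta)$. The latter number is positive because $v(t_0+\eta)>v(t_0+2\eta)\ge1$. So, for small $\varepsilon$, all the measures $P_A\pm\varepsilon Q_A$ are probabilities.

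*Step 3: domination.* We claim that, for all nonempty $A$ and all $B$,

$$
|D(B)-Q_A(B)|\le L\,(C(B)-P_A(B)). \tag{12}
$$

Write $t=\mu(A)$ and $s=\mu(B)$. If $s\in\{0,1\}$, or if neither $s$ nor $t$ lies in $J_1$, the left side is $0$. Exclude these cases. If $0<t<1$, then $P_A(B)-\mu(B)=g(s)(1-\sigma)$, and therefore

$$
D(B)-Q_A(B)=g(s)\{\Phi(z_B)-\Phi(z_A)-\Phi'(z_A)(z_B-z_A)+\gamma_A\sigma\}.
$$

Taylor's theorem and (11) give (12).

If $t\in\{0,1\}$, then $s\in J_1$ and $Q_A=0$. Since $g(0)\le1/v(t_0-2\eta)$,

$$
C(B)-P_A(B)\ge g(s)-(1-s)g(0)\ge(1-t_0-\eta)\left(\frac1{v(t_0-\eta)}-\frac1{v(t_0-2\eta)}\right)>0 .
$$

As $D$ is bounded, (12) holds in this case too.

For small $\varepsilon$, (12) gives $P_A\pm\varepsilon Q_A\le C\pm\varepsilon D$, with equality at $A$ because $P_A(A)=C(A)$. Thus $C\pm\varepsilon D$ is the upper envelope of the probabilities $P_A\pm\varepsilon Q_A$, and $\varepsilon D$ is admissible.

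Choosing $\Phi(z^0)\ne0$ proves the first assertion. For the second, note that $D$ determines $\Phi$ on $O\cap K_{t_0}$. This set has nonempty interior in $H$, and $\dim H\ge1$. □

We can now state the main results.

**THEOREM 3.1.** *Let $C\ne\mu$ be symmetric and coherent, and assume* (E1)–(E3). *For $A\in\mathcal B$, the following are equivalent:*

(i) *There are $C_1,C_2\in\mathcal C$ with $C=(C_1+C_2)/2$ and $C_1(A)\ne C_2(A)$.*

(ii) *$\mu(A)\in U$.*

**PROOF.** If $\mu(A)\in U$, apply Lemma 3.4 with $\Pi=\{A,A^c\}$ and $x^0=(1,0)$.

Conversely, let $D$ be admissible and let $\mu(A)\notin U$. If $0<\mu(A)<1$, take $\Pi=\{A,A^c\}$. Lemmas 3.1(a), 3.2 and 3.3 give $D(A)=d(1,0)=0$. If $\mu(A)=1$ or $A=\emptyset$, then $D(A)=0$ by (7).

Finally, let $A$ be nonempty and null, and take $\Pi=\{\Omega\}$. Then $d=0$ on $(0,1)$ by Lemma 3.2. Lemma 3.1(b) gives $|D(A)|\le F(0+)-F(0)$, and (7) gives $|D(A)|\le F(0)$. By (E3), $D(A)=0$. □

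**THEOREM 3.2** (Extremality among all coherent capacities). *A symmetric, coherent capacity $C$ is an extreme point of $\mathcal C$ if and only if:*

(i) *$C\ne\mu$ and* (E1)–(E3) *hold;*

(ii) *$U=\emptyset$, that is,* (2) *holds for every open interval $J\subset(0,1)$.*

*If* (i) *holds and* (ii) *fails, then the smallest face of $\mathcal C$ containing $C$ has infinite dimension.*

**PROOF.** Lebesgue measure is the average of the uniform distributions on the two halves of $\Omega$, so it is not extreme. For $C\ne\mu$, the equivalence follows from Lemma 2.2 and Theorem 3.1. The last claim follows from Lemma 3.4 with two cells, because that face contains $C\pm D$ for every admissible $D$. □

For a partition $\Pi$, let

$$
R(\Pi)=\bigcup_{i\ne j}[p_i,1-p_j].
$$

This set is empty if $k=1$ and equals $\{p_1,p_2\}$ if $k=2$. If $k\ge3$, it equals $[p,1-p]$, where $p=\min_jp_j$.

**THEOREM 3.3** (Extremality under partial symmetry). *A symmetric, coherent capacity $C\ne\mu$ is an extreme point of $\mathcal C_\Pi$ if and only if* (E1)–(E3) *hold and $U\cap R(\Pi)=\emptyset$.*

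**PROOF.** If $t_0\in[p_i,1-p_j]$ with $i\ne j$, there is $x^0\in[0,1]^k$ with $\bar x^0=t_0$, $x^0_i=1$ and $x^0_j=0$. So necessity follows from Lemmas 2.2 and 3.4.

For sufficiency, let $D$ be admissible and $\Pi$-symmetric. By Theorem 3.1, $D$ vanishes on sets of measure $0$ or $1$. By Lemmas 3.1(a) and 3.2, it remains to show that $\Psi(z)=0$ whenever $T(z)\neq\emptyset$ and $\max_lz_l>1$.

Let $z_i$ and $z_j$ be a largest and a smallest coordinate of $z$. Then $i\ne j$ and

$$
T(z)=\{t:v(t)\ge z_i,\ u(t)\ge-z_j\}.
$$

Let $a=\inf T(z)$ and $b=\sup T(z)$. By (E2), $b<1$, and hence $v(b)=z_i$. The point $b\mathbf 1+g(b)z$ of the cube thus has $i$th coordinate $1$, so $b\ge p_i$. Similarly, either $a=0$ or $u(a)=-z_j$. In the latter case $a\mathbf 1+g(a)z$ has $j$th coordinate $0$. In both cases $a\le1-p_j$.

It follows that $t_0=\max\{a,p_i\}$ belongs to $T(z)\cap R(\Pi)$. By hypothesis $t_0\notin U$, and Lemma 3.3 gives $\Psi(z)=0$. □

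For $k=1$ the condition on $U$ is vacuous, and we recover the main theorem of Kadane and Wasserman. For regular $F$, their conditions already imply the stronger conclusion of Theorem 3.2.

**COROLLARY 3.1.** *Let $C\ne\mu$ be extreme among the symmetric, coherent capacities. Suppose that some version of $F'$ has a dense set of continuity points, as it does when $F$ is concave or piecewise smooth. Then $C$ is extreme in $\mathcal C$.*

**PROOF.** Conditions (E1)–(E3) hold by Lemma 2.2. Define $\alpha$ by (1) from the given version of $F'$. Near a continuity point, (E1) forces $\alpha=0$ almost everywhere or $\alpha=1$ almost everywhere. The open set $U$ therefore misses a dense set, so it is empty. □

**REMARK.** The inequalities (7) and the proof of Lemma 3.1 use only finite additivity, while Lemma 3.4 produces countably additive measures. The three theorems thus remain true if $\mathcal C$ and $\mathcal C_\Pi$ are enlarged to include upper envelopes of finitely additive probabilities.

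## 4. Examples and the critical exponent.

For a Borel set $S\subset(0,3/4)$, define

$$
F_S(t)=t+(1-t)\exp\left\{-\int_{S\cap(t,1)}\frac{dr}{r(1-r)}\right\},\qquad 0<t\le1, \tag{13}
$$

and $F_S(0)=F_S(0+)$. By (4), $F_S$ is doubly star-shaped, with $\alpha$ equal to the indicator of $S$. It satisfies (E1)–(E3), so its capacity is extreme among the symmetric ones.

**EXAMPLE 4.1** (Piecewise linear distribution functions). For $S=(0,1/4)\cup(1/2,3/4)$, the graph of $F_S$ is the broken line through $(0,0)$, $(1/4,1/2)$, $(1/2,2/3)$, $(3/4,1)$ and $(1,1)$. It is not concave. By Corollary 3.1, its capacity is extreme in $\mathcal C$. The same corollary applies to the 2-alternating capacities $\min\{\mu(A)/a,1\}$, $0<a<1$.

For $U$ to be nonempty, $S$ and its complement must both have positive measure in every subinterval of some interval. Such sets are classical [see Rudin (1983)]. We need a quantitative version. Write $\beta_S(I)=\min\{\mu(I\cap S),\mu(I\setminus S)\}$.

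**PROPOSITION 4.1.** *For every $\theta>1$ there are a Borel set $S\subset(0,1)$ and constants $a,b>0$ such that:*

(i) *$\beta_S(I)\ge a\mu(I)^\theta$ for every interval $I\subset(0,1)$;*

(ii) *every open interval $J\subset(0,1)$ contains arbitrarily short intervals $I$ with $\beta_S(I)\le b\mu(I)^\theta$.*

**PROOF.** For $n\ge1$, let $r_n=8^{-n}$ and $G_n=\bigcup_{0\le j<8^n}[jr_n,jr_n+r_n^\theta)$. Let $\nu(t)=\sup\{n:t\in G_n\}$, with $\sup\emptyset=0$. Since $\sum\mu(G_n)<\infty$, $\nu$ is finite almost everywhere. Let $S$ be the subset of $(0,1)$ where $\nu$ is finite and odd.

For any interval $I$, we have $\mu(I\cap G_m)\le(\mu(I)/r_m+1)r_m^\theta$. Summing over $m>n$ gives

$$
\mu(I\cap\{\nu>n\})\le c\,\mu(I)\,r_n^{\theta-1}+r_n^\theta/7,\qquad c=\sum_{l\ge1}8^{-l(\theta-1)}. \tag{14}
$$

Hence there is $n_0$ such that, for $n\ge n_0$, $\nu=n$ on at least half of each component of $G_n$. If $2r_n\le\mu(I)<16r_n$ with $n\ge n_0$, then $I$ contains components of both $G_n$ and $G_{n+1}$. Therefore

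$$
\beta_S(I)\ge r_{n+1}^\theta/2\ge(\mu(I)/128)^\theta/2 .
$$

Longer intervals contain an interval of length $2r_{n_0}$, so (i) follows.

The components of $G_1,\dots,G_n$ have at most $(16/7)\mu(J)/r_n+2n$ endpoints in $J$. For large $n$, $J$ therefore contains an interval $I$ of length $r_n/4$ that is free of these endpoints. On $I\cap\{\nu\le n\}$ the function $\nu$ is constant. By (14), $\beta_S(I)\le(c/4+1/7)r_n^\theta$, which proves (ii). □

**EXAMPLE 4.2** (The transition at $\theta=2$). Intersect the set in Proposition 4.1 with $(0,3/4)$, and let $C^{(\theta)}$ be the capacity given by (13). Every $C^{(\theta)}$ is extreme among the symmetric, coherent capacities.

If $\theta>2$, then $U=\emptyset$ by part (ii) of the proposition, and $C^{(\theta)}$ is extreme in $\mathcal C$. If $1<\theta\le2$, then $U=(0,3/4)$ by part (i). In that case $C^{(\theta)}$ is not extreme in $\mathcal C$, and it can be split at every event $A$ with $0<\mu(A)<3/4$.

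None of these distribution functions is linear on any subinterval of $(0,3/4)$. So the piecewise linear description attached to Corollary 3.1 of Kadane and Wasserman (1996) does not cover all the extreme points given by their main theorem.

## 5. Conclusion.

We have determined the symmetric extreme points of the set of all coherent capacities on $[0,1]$. For capacities other than $\mu$, the conditions of Kadane and Wasserman must be supplemented by the second-order condition (2), and a partition into two suitably chosen cells detects every failure of that condition. We have not described the extreme points of $\mathcal C$ that are themselves asymmetric. A natural next problem is to find all the extreme points of $\mathcal C_\Pi$ for a partition into two cells.
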